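\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Prox}{Prox}

\title{A Short Convergence Proof of Proximal Iterative Hard Thresholding for Sparse Group $\ell_0$-Regularized Optimization with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global convergence theorem of Ye and Li for proximal iterative hard thresholding with $\ell_0$ and $\ell_{2,0}$ penalties over a box. The argument takes place near one accumulation point, where the objective value alone determines the support. It needs no lower bound on the nonzero entries of the iterates and no convergence theorem for the projected gradient method. One correction to the original statement is necessary: the group threshold printed by Ye and Li does not always produce the intended proximal step, and their iteration can cycle. We prove all conclusions of their theorem, under their hypotheses, for the intended iteration. We also determine exactly the boxes and parameters for which the theorem holds as printed.
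\end{abstract}

\section{Introduction}
Many signals are sparse at two levels: few groups of variables are active, and few variables are active within each group. The sparse group Lasso \cite{SFHT} promotes this structure through convex penalties. A more direct model counts the nonzero entries and the nonzero groups.

Let $G_1,\dots,G_q$ be a partition of $\{1,\dots,n\}$. We study the problem
\begin{equation}\label{eq:problem}
\min\ f(x)+\lambda\|x\|_0+\mu\|x\|_{2,0},\quad
\text{s.t. } x\in\Omega:=\{x\in\mathbb R^n\mid -l\le x\le u\},
\end{equation}
where $l,u\in\mathbb R^n$ are nonnegative, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, $\lambda>0$ and $\mu\ge0$. Here $\|x\|_0$ counts the indices $j$ with $x_j\ne0$, and $\|x\|_{2,0}$ counts the indices $i$ with $x_{G_i}\ne0$. Infinite bounds and the case $\lambda=0$ are covered in Remark~\ref{rem:scope}.

\subsection{Hard Thresholding Methods}
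Blumensath and Davies \cite{BD} analyzed iterative hard thresholding for $\ell_0$-regularized least squares. Lu \cite{Lu} extended it to a smooth convex loss over a box, which is \eqref{eq:problem} with $\mu=0$. Beck and Hallak \cite{BH} computed proximal mappings of group sparsity terms with constraints, and Hu et al.\ \cite{Hu} combined the two penalties without constraints.

For \eqref{eq:problem} itself, Ye and Li \cite{YL} proposed the method PIHT-SGB. Their main theorem \cite[Theorem 3.1]{YL} asserts that its accumulation points are $\tau$-stationary. For convex $f$, it asserts further that the iterates converge to a local minimizer and that their supports converge to its support.

\subsection{Earlier Convergence Proofs}
The proof in \cite{YL} follows that of \cite[Theorem 3.3]{Lu}, which is the simplest earlier argument known to us. After the usual descent estimate, it has four stages.
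\begin{enumerate}
\item[(a)] The closed form of the iteration and a case analysis of the box give a uniform lower bound on the nonzero entries of the iterates.
\item[(b)] Each change of support therefore requires a long step, so the support is eventually constant.
\item[(c)] A separate convergence theorem for the projected gradient method \cite[Theorem 2.2]{Lu} is applied to the tail of the sequence. Stage (a) is used again to find the support of the limit.
\item[(d)] The limit is a local minimizer, because enlarging its support costs at least $\lambda$.
\end{enumerate}
In \cite{YL} this takes five lemmas and the cited theorem. Lower bounds of type (a) also underlie the analyses in \cite{ZZ,WPY}.

Two general theories avoid such bounds, but both need additional hypotheses. Attouch et al.\ \cite{ABS} and Bolte et al.\ \cite{BST} assume the Kurdyka--\L ojasiewicz property. Bauschke and Noll \cite{BN}, Tam \cite{Tam}, and Dao and Tam \cite{DT} prove local convergence for unions of nonexpansive maps near a fixed point at which the map is single-valued. Alcantara and Lee \cite{AL} combine this kind of structure with a descent function. In the present problem the map need not be single-valued at the limit (see Section~\ref{sec:examples}).

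This paper makes two contributions. Firstly, we show that the elementary fact behind stage (d) also identifies the support, if it is applied at an accumulation point at the start of the proof. Stages (a) and (b) then disappear, and stage (c) reduces to one inequality, which gives both convergence and optimality. The simplification lies in this arrangement, and the ingredients are known. The fact behind (d) appears in the proof of \cite[Lemma 3.1]{YL}. The argument for convergence of the objective values is standard \cite{ABS,BST}. Inequality \eqref{eq:three} is a form of the usual three-point inequality \cite[(7)]{Lu}, and keeping the iterates in a ball by induction is a device of \cite{ABS,BN,Tam}.

Secondly, we correct the statement. Read literally, \cite[Theorem 3.1]{YL} is false, because \cite[Algorithm 2]{YL} does not always perform the proximal step attributed to it in \cite[Proposition 2.4]{YL}. We prove the theorem for that proximal step, with ties broken arbitrarily, and give a sharp condition under which it holds for the printed algorithm. The complexity estimates in \cite{YL} are separate results and are not considered here.

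Section~\ref{sec:method} describes the iteration, and Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:end} concludes.

\medskip\noindent
Notations. The norm $\|\cdot\|$ is Euclidean, $e_j$ is the $j$th unit vector, and $\supp(x):=\{j\mid x_j\ne0\}$. The projection onto $\Omega$ is $\Pi_\Omega$. The function $\delta_\Omega$ equals $0$ on $\Omega$ and $+\infty$ elsewhere.

\section{Proximal Operator and Solution Method}\label{sec:method}
This section defines the iteration and gives a formula for it. The convergence proof uses only the definitions.

\subsection{Proximal operator}
Fix $\tau>0$. In the notation of \cite{YL}, let
\[
p:=\lambda\|\cdot\|_0+\mu\|\cdot\|_{2,0}+\delta_\Omega,\qquad
\phi:=f+p,\qquad s_\tau(x):=x-\tau\nabla f(x),
\]
so that \eqref{eq:problem} is the minimization of $\phi$. Let $\Prox_{\tau p}(s)$ be the set of minimizers of $\frac12\|\cdot-s\|^2+\tau p$.

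Given $s\in\mathbb R^n$, put
\[
c:=\Pi_\Omega(s),\qquad g_j:=s_j^2-(c_j-s_j)^2,\qquad
J_i:=\{j\in G_i\mid g_j>2\tau\lambda\}.
\]
Define $T(s)_j:=c_j$ if $j\in J_i$ for a group $i$ satisfying
\begin{equation}\label{eq:test}
\sum_{j\in J_i}(g_j-2\tau\lambda)>2\tau\mu,
\end{equation}
and $T(s)_j:=0$ otherwise. The next result comes from the same comparison of costs as in \cite{Lu,BH,Hu}.

\begin{proposition}\label{prop:prox}
For every $s$, we have $T(s)\in\Prox_{\tau p}(s)$. If some group satisfies \eqref{eq:test}, then $0\notin\Prox_{\tau p}(s)$.
\end{proposition}
\begin{proof}
The set $\Prox_{\tau p}(s)$ consists of the maximizers over $y\in\Omega$ of
\[
\|s\|^2-\|y-s\|^2-2\tau p(y)
=\sum_{i:\,y_{G_i}\ne0}\Big[\sum_{j\in G_i:\,y_j\ne0}\big(s_j^2-(y_j-s_j)^2-2\tau\lambda\big)-2\tau\mu\Big].
\]
Since $|y_j-s_j|\ge|c_j-s_j|$, group $i$ contributes at most $\max\{0,\sum_{j\in J_i}(g_j-2\tau\lambda)-2\tau\mu\}$. The point $T(s)\in\Omega$ attains all these bounds, whereas $y=0$ gives the value $0$.
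\end{proof}

\subsection{Solution method}
\begin{definition}
A point $x^*\in\Omega$ is \emph{$\tau$-stationary} if $x^*\in\Prox_{\tau p}(s_\tau(x^*))$.
\end{definition}
PIHT-SGB is designed to carry out the iteration
\begin{equation}\label{eq:iter}
x^0\in\Omega,\qquad x^{k+1}\in\Prox_{\tau p}(s_\tau(x^k)),\quad k\ge0.
\end{equation}
By Proposition~\ref{prop:prox}, the rule $x^{k+1}=T(s_\tau(x^k))$ does so. The rule printed in \cite[Algorithm 2]{YL} is $x^{k+1}=\widetilde T(s_\tau(x^k))$, where $\widetilde T$ is defined like $T$ with \eqref{eq:test} replaced by
\begin{equation}\label{eq:printed}
\sum_{j\in J_i}(c_j^2-2\tau\lambda)>2\tau\mu.
\end{equation}
The two tests are related by $g_j-c_j^2=2c_j(s_j-c_j)\ge0$. The proof of \cite[Theorem 2.3]{YL} uses this inequality as an equality, but it is strict whenever $s_j$ lies beyond a nonzero bound of the box.

\section{Convergence Analysis}\label{sec:conv}
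We first prove the theorem for \eqref{eq:iter} and then return to the printed rule.

\begin{definition}
The function $f$ is \emph{strongly smooth} with constant $L>0$ if
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n.
\]
\end{definition}

\subsection{Global convergence}
The following lemma says that, near a given point, a small objective value forces the support.

\begin{lemma}\label{lem:jump}
Let $x^*\in\Omega$. Then $\phi$ is lower semicontinuous at $x^*$, and there is $\epsilon>0$ such that
\begin{equation}\label{eq:jump}
\|y-x^*\|<2\epsilon\ \text{ and }\ \phi(y)<\phi(x^*)+\lambda/2
\quad\Longrightarrow\quad\supp(y)=\supp(x^*).
\end{equation}
\end{lemma}
\begin{proof}
For $y$ near $x^*$ we have $\supp(y)\supseteq\supp(x^*)$ and $f(y)>f(x^*)-\lambda/2$. The inclusion gives $p(y)\ge p(x^*)$, and hence lower semicontinuity. If the inclusion is strict, then $p(y)\ge p(x^*)+\lambda$, so $\phi(y)>\phi(x^*)+\lambda/2$.
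\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be strongly smooth with constant $L$, let $0<\tau<1/L$, and let $\{x^k\}$ satisfy \eqref{eq:iter}.
\begin{enumerate}
\item[(i)] Every accumulation point of $\{x^k\}$ is $\tau$-stationary.
\item[(ii)] If $f$ is convex, then $\{x^k\}$ converges to a local minimizer $x^*$ of $\phi$, and $\supp(x^k)=\supp(x^*)$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x^*\in\Omega$ be any accumulation point; one exists because $\Omega$ is compact. Put
\[
Q(y;x):=f(x)+\langle\nabla f(x),y-x\rangle+\frac1{2\tau}\|y-x\|^2.
\]
Completing the square shows that $\Prox_{\tau p}(s_\tau(x))$ is the set of minimizers of $Q(\cdot\,;x)+p$.

(i). By strong smoothness and \eqref{eq:iter}, for every $y\in\Omega$,
\begin{equation}\label{eq:descent}
\phi(x^{k+1})+\frac{1/\tau-L}{2}\|x^{k+1}-x^k\|^2
\le Q(x^{k+1};x^k)+p(x^{k+1})\le Q(y;x^k)+p(y).
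\end{equation}
For $y=x^k$ the right side is $\phi(x^k)$. As $\phi$ is bounded below, $\phi(x^k)$ decreases to a finite limit $\bar\phi$, and $\|x^{k+1}-x^k\|\to0$. Now fix $y$ and pass to the limit along a subsequence on which $x^k\to x^*$. Lower semicontinuity and \eqref{eq:descent} give
\[
\phi(x^*)\le\bar\phi\le Q(y;x^*)+p(y)\quad\text{for all }y\in\Omega.
\]
For $y=x^*$ the right side is $\phi(x^*)$. Hence $x^*$ minimizes $Q(\cdot\,;x^*)+p$, which proves (i), and $\bar\phi=\phi(x^*)$.

(ii). Consider the convex set $X:=\{y\in\Omega\mid\supp(y)\subseteq\supp(x^*)\}$. Take $\epsilon$ from Lemma~\ref{lem:jump}, and choose $K$ such that $\|x^K-x^*\|<\epsilon$ and
\[
\|x^{k+1}-x^k\|<\epsilon,\qquad\phi(x^{k+1})<\phi(x^*)+\lambda/2\qquad\text{for all }k\ge K.
\]
Suppose that $k\ge K$ and $\|x^k-x^*\|<\epsilon$. Then $\supp(x^{k+1})=\supp(x^*)$ by \eqref{eq:jump}. Thus $x^{k+1}\in X$ and $p\le p(x^{k+1})=p(x^*)$ on $X$, so $x^{k+1}$ minimizes $Q(\cdot\,;x^k)$ over $X$. Since $\phi(x^*)\le\phi(x^{k+1})$, we also have $f(x^*)\le f(x^{k+1})\le Q(x^{k+1};x^k)$. Expand the quadratic $Q(\cdot\,;x^k)$ about $x^{k+1}$. Its linear term is nonnegative on $X$ by minimality, so
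\begin{equation}\label{eq:three}
f(x^*)+\frac1{2\tau}\|y-x^{k+1}\|^2\le Q(y;x^k)\le f(y)+\frac1{2\tau}\|y-x^k\|^2
\quad\text{for all }y\in X,
\end{equation}
where the second inequality is the convexity of $f$.

Taking $y=x^*$ gives $\|x^{k+1}-x^*\|\le\|x^k-x^*\|<\epsilon$. By induction, the equality of supports and \eqref{eq:three} hold for all $k\ge K$, and $\|x^k-x^*\|$ is nonincreasing for $k\ge K$. Since $x^*$ is an accumulation point, $x^k\to x^*$.

Letting $k\to\infty$ in \eqref{eq:three} now gives $f(x^*)\le f(y)$ on $X$. If some $y$ had $\|y-x^*\|<2\epsilon$ and $\phi(y)<\phi(x^*)$, then \eqref{eq:jump} would give $y\in X$ and $p(y)=p(x^*)$. Then $f(y)<f(x^*)$, a contradiction. So $x^*$ is a local minimizer.
\end{proof}

\begin{remark}\label{rem:scope}
The proof uses neither the shape of $\Omega$ nor the disjointness of the groups. It applies unchanged to overlapping groups and to any closed convex $\Omega$ on which $f$ is bounded below, provided in (ii) that $\{x^k\}$ has an accumulation point.

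It also covers $\lambda=0$. If $\mu>0$, read $\supp(y)$ as the set of nonzero groups of $y$, and replace $\lambda$ by $\mu$ in Lemma~\ref{lem:jump} and in the choice of $K$. If $\mu=0$ as well, read $\supp(y)$ as the empty set and use $1$ in place of $\lambda$ there.
\end{remark}

\begin{remark}
For \eqref{eq:problem}, the supports converge even without convexity. Indeed, suppose that $\supp(x^k)\ne\supp(x^{k+1})$ for infinitely many $k$, and pass to a subsequence of these $x^k$ with a limit $x^*$. Both $x^k$ and $x^{k+1}$ eventually satisfy the premise of \eqref{eq:jump}, a contradiction. So the support is eventually constant, and by \eqref{eq:jump} it equals that of every accumulation point.
\end{remark}

\subsection{The printed thresholding rule}
The next result determines when \cite[Theorem 3.1]{YL} holds literally for all admissible $f$ and $x^0$.

\begin{proposition}\label{prop:printed}
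Let $b$ be the smallest positive entry of $(l,u)$, with $b=+\infty$ if there is none.
\begin{enumerate}
\item[(i)] If $b^2>2\tau(\lambda+\mu)$, then $\widetilde T=T$, so Theorem~\ref{thm:main} holds for the printed rule.
\item[(ii)] Otherwise, there is a linear $f$ for which the printed rule stays at a point that is not $\tau$-stationary.
\end{enumerate}
\end{proposition}
\begin{proof}
(i). For $j\in J_i$, either $c_j=s_j$ and $g_j=c_j^2$, or $c_j$ is a nonzero endpoint of $[-l_j,u_j]$ and $g_j\ge c_j^2>2\tau(\lambda+\mu)$. Hence all terms in the sums \eqref{eq:test} and \eqref{eq:printed} are positive, and the two sums are either equal or both greater than $2\tau\mu$.

(ii). By symmetry, assume $u_j=b$. Let $M:=b+\tau(\lambda+\mu)/b$, $f(x):=-Mx_j/\tau$ and $x^0:=0$. Then $s_\tau(0)=Me_j$, $c=be_j$ and $g_j=b^2+2\tau(\lambda+\mu)$. No group satisfies \eqref{eq:printed}, so $x^k=0$ for all $k$. The group containing $j$ satisfies \eqref{eq:test}, so $0$ is not $\tau$-stationary by Proposition~\ref{prop:prox}.
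\end{proof}

\section{Numerical Examples}\label{sec:examples}
The computations in this section are exact. They show that the qualifications made above are necessary.

\medskip\noindent
\textbf{E1} (the printed rule can cycle). Take $n=2$, one group, $\Omega=[-6,6]^2$, and
\[
f(x)=x_1^2+x_1x_2+x_2^2-24x_1-4x_2,\qquad\tau=\tfrac14,\quad\lambda=\tfrac12,\quad\mu=72.
\]
The function $f$ is strongly convex, and it is strongly smooth with $L=3<1/\tau$. The thresholds are $2\tau\lambda=1/4$ and $2\tau\mu=36$.
\begin{center}
\begin{tabular}{cccccc}
\hline
$x$ & $s=s_\tau(x)$ & sum in \eqref{eq:test} & sum in \eqref{eq:printed} & $T(s)$ & $\widetilde T(s)$\rule{0pt}{2.8ex}\\
\hline
$(0,0)$ & $(6,1)$ & $36.5$ & $36.5$ & $(6,1)$ & $(6,1)$\\
$(6,1)$ & $(35/4,0)$ & $68.75$ & $35.75$ & $(6,0)$ & $(0,0)$\\
$(6,0)$ & $(9,-1/2)$ & $71.75$ & $35.75$ & $(6,0)$ & $(0,0)$\\
\hline
\end{tabular}
\end{center}
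From $x^0=0$, the printed rule alternates between $(0,0)$ and $(6,1)$, and $(0,0)$ is not $\tau$-stationary by Proposition~\ref{prop:prox}. Thus both parts of the theorem fail for $\widetilde T$. The rule $T$ stops at the local minimizer $(6,0)$. The proximal step is not single-valued there, since $(6,-1/2)$ is another minimizer of the subproblem.

\medskip\noindent
\textbf{E2} (infinite bounds). Let $\Omega=\mathbb R$, $f(x)=\log(1+e^{-x})$, $\tau=1$ and $x^0>\sqrt{2(\lambda+\mu)}$. Then $x^{k+1}=x^k+1/(1+e^{x^k})$, so $x^k\to+\infty$. The accumulation point assumed in Remark~\ref{rem:scope} is therefore needed.

\medskip\noindent
\textbf{E3} ($\lambda=0$). Take one group, $\Omega=[-2,2]^2$, $f(x)=\frac12\|x-(2,0)\|^2$, $\tau=\frac12$, $\lambda=0$, $\mu=1$ and $x^0=(2,1)$. Then $x^k=(2,2^{-k})$. So convergence of the coordinate supports requires $\lambda>0$.

\section{Conclusion}\label{sec:end}
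We derived the global convergence of proximal iterative hard thresholding for \eqref{eq:problem} from the implication \eqref{eq:jump} and the two inequalities \eqref{eq:descent} and \eqref{eq:three}. Since the argument never solves the proximal subproblem, it also covers overlapping groups and general convex constraints. For the algorithm as printed by Ye and Li, the theorem holds for all admissible data exactly when every positive entry of $l$ and $u$ exceeds $\sqrt{2\tau(\lambda+\mu)}$. Replacing their group test by \eqref{eq:test} removes this restriction.

\begin{thebibliography}{99}
\bibitem{SFHT} N. Simon, J. Friedman, T. Hastie, R. Tibshirani. A sparse-group lasso. J. Comput. Graph. Statist. 22, 231--245 (2013).

\bibitem{BD} T. Blumensath, M. E. Davies. Iterative thresholding for sparse approximations. J. Fourier Anal. Appl. 14, 629--654 (2008).

\bibitem{Lu} Z. Lu. Iterative hard thresholding methods for $l_0$ regularized convex cone programming. Math. Program. 147, 125--154 (2014). Numbering as in arXiv:1211.0056v2.

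\bibitem{BH} A. Beck, N. Hallak. Optimization problems involving group sparsity terms. Math. Program. 178, 39--67 (2019).

\bibitem{Hu} Y. Hu, J. Lu, X. Yang, K. Zhang. Iterative mix thresholding algorithm with continuation technique for mix sparse optimization and application. J. Global Optim. 91, 511--534 (2025).

\bibitem{YL} Y. Ye, Q. Li. Proximal iterative hard thresholding algorithm for sparse group $\ell_0$-regularized optimization with box constraints. arXiv:2506.00196 (2025). We follow the revised text, in which the method is named PIHT-SGB.

\bibitem{ZZ} X. Zhang, X. Zhang. An accelerated proximal iterative hard thresholding method for $\ell_0$ minimization. arXiv:1709.01668.

\bibitem{WPY} Y. Wu, S. Pan, X. Yang. An inexact projected regularized Newton method for fused zero-norms regularization problems. arXiv:2312.15718.

\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods. Math. Program. 137, 91--129 (2013).

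\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014).

\bibitem{BN} H. H. Bauschke, D. Noll. On the local convergence of the Douglas--Rachford algorithm. Arch. Math. 102, 589--600 (2014).

\bibitem{Tam} M. K. Tam. Algorithms based on unions of nonexpansive maps. arXiv:1710.08227.

\bibitem{DT} M. N. Dao, M. K. Tam. Union averaged operators with applications to proximal algorithms for min-convex functions. arXiv:1807.05810.

\bibitem{AL} J. H. Alcantara, C.-p. Lee. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. arXiv:2202.10052.
\end{thebibliography}

\end{document}
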